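# Nearly Tight Step Bounds for Every Positive Weight Vector in Monotone Weighted Linear Complementarity Problems with Bounded Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least number of feasible straight steps that lead from a starting point to the solution of a monotone weighted linear complementarity problem. The complementarity products must stay below a componentwise ceiling that is at least four times their initial and target values. For every choice of positive initial products, positive weights and ceiling, an explicit quantity $\Phi$ gives the worst case of this number up to a factor $O(\log(2\Phi))$. The factor is constant if the ceiling has boundedly many scales. For the special problem arising from linear programming, the worst case lies between $\sqrt\Phi/4$ and $3\Phi$, and it has order $\Phi$ if the $2\log_2\Phi$ lowest ceilings are comparable. We apply these results to a bound of Geng, Zhang and Zhu with leading factor $1+K\sqrt n$, where $1+K$ is the largest ratio between initial and target products. That bound fails for general starting points. For a centered start, its factor can be lowered to $1+(\sqrt{1+K}-1)\sqrt n$. This order is optimal when the ceiling is a fixed multiple of its least value and $K\le 2^{n/2}/n$.

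**Key words:** interior-point algorithm; weighted linear complementarity problem; full-Newton step; lower bound; iteration complexity

## 0 Introduction

Interior-point methods (IPMs) grew out of Karmarkar's algorithm for linear programming (LP) [1], and their primal-dual versions are now standard for LP and linear complementarity problems [2,3]. In 2012, Potra [4] introduced the weighted linear complementarity problem (wLCP), in which the componentwise product $xs$ must equal a weight vector $\omega$. His algorithms follow the targets $\omega(t)=tx^0s^0+(1-t)\omega$ from $t=1$ to $t=0$. Asadi *et al* [5] later gave a full-Newton step method, and Chi *et al* [6] gave a predictor-corrector method for a wider class of matrices.

Geng, Zhang and Zhu [7] studied the special wLCP, whose linear constraints are those of a primal-dual LP pair. They derived a search direction from a kernel function with linear growth. For any strictly feasible start, they stated an iteration bound of order $1+K\sqrt n$ times a logarithm, where

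$$K=\max_i\max\left\{\frac{x_i^0s_i^0}{\omega_i},\frac{\omega_i}{x_i^0s_i^0}\right\}-1 .$$

The parameter $K$ compares each weight only with its own initial value. Earlier bounds also compare different coordinates. The scaling method of Atkinson and Vaidya [8] depends on the logarithm of the spread of the weights, and the target-following methods of Jansen *et al* [9] limit each step by the smallest target. This raises the question of which property of the weights determines the number of steps.

Lower bounds for IPMs have mostly been proved for the ordinary central path. Deza *et al* [10] bent this path with redundant constraints. Allamigeon *et al* [11] showed that a polygonal curve in its wide neighborhood may need exponentially many segments, and Zong *et al* [12] treated short-step methods with general barriers. Allamigeon *et al* [13] designed an IPM that matches the least number of segments up to a polynomial factor. To our knowledge, no earlier result determines the worst-case number of segments for each given weight vector.

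We do this, up to a logarithmic factor, for monotone problems and feasible paths on which $xs<\rho^2$. Here $\rho^2\ge4\max\{x^0s^0,\omega\}$ is arbitrary, and $\rho_1\le\dots\le\rho_n$. The answer is

$$\Phi=\min_{0\le k\le n}2^k\left(1+\frac{H_k}{\rho_{k+1}}\right),\qquad H_k^2=\sum_{i>k}\left(\sqrt{\omega_i}-\sqrt{x_i^0s_i^0}\right)^2, \tag{1}$$

where the term with $k=n$ is $2^n$. Thus the cost is the distance between the square roots of the weights, measured in units of the lowest ceiling, except that low ceilings may be discarded at a factor of two each. For the special wLCP we obtain polynomially related bounds for all weights. We also find its sharp dependence on $K$, as long as the number of steps is below $2^{n/4}$.

The lower bounds allow arbitrary directions, step lengths and routes. The upper bound $3\Phi$ asserts only that a short path exists, whereas the sharp dependence on $K$ is attained by a full-Newton step algorithm.

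Our instances use repeated folding. This device appears in Murty's parametric programs [14], in the polyhedral approximations of Ben-Tal and Nemirovski [15], and in Hrubeš's factorization of distance matrices [16]. Counting complementary patterns, as our upper bound does, is familiar from parametric programming. What is new is the fitting of the folds to arbitrary prescribed weights, together with a matching path that counts patterns on the low coordinates only.

Section 1 defines the model and the algorithm, and Section 2 contains the lemmas. The complexity bounds are proved in Section 3. Section 4 gives examples, including a counterexample to Theorem 1 of Ref. [7], and Section 5 concludes.

## 1 Step Model and a Full-Newton Step Algorithm

Products, quotients, square roots and inequalities of vectors are componentwise. The norm is Euclidean, $e$ is the all-one vector, and $n\ge2$.

An $n$-dimensional affine subspace $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $(x-x')^T(s-s')\ge0$ for any two of its points. The monotone wLCP is to find

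$$(x,s)\in\mathcal L,\qquad x,s\ge0,\qquad xs=\omega. \tag{2}$$

The *special* wLCP is the case

$$\mathcal L=\{(x,s):Ax=b,\ A^Ty+s=c\text{ for some }y\},$$

where $A$ has full row rank. Equivalently, $\mathcal L$ is a product of two affine spaces whose direction spaces are orthogonal complements.

We always assume that $\omega>0$ and that $F^0=\mathcal L\cap\mathbb R^{2n}_{++}$ is nonempty. For each $u>0$ there is then a unique point $z(u)=(x,s)\in F^0$ with $xs=u^2$ (Lemma 1). Put

$$u^0=\sqrt{x^0s^0},\qquad u^*=\sqrt\omega,$$

and assume $u^0\ne u^*$. The starting point is $z(u^0)$ and the solution is $z(u^*)$.

**Definition 1** A *ceiling* is a vector $\rho\ge2\max\{u^0,u^*\}$. We number the coordinates so that $\rho_1\le\dots\le\rho_n$, and set

$$\mathcal N(\rho)=\{(x,s)\in F^0:xs<\rho^2\}.$$

Let $N(\mathcal L)$ be the least number of segments of a polygonal path in $\mathcal N(\rho)$ from $z(u^0)$ to $z(u^*)$. For fixed $u^0,u^*,\rho$, let $N_{\rm mon}$ and $N_{\rm sp}$ be the suprema of $N(\mathcal L)$ over strictly feasible monotone and special problems, respectively.

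Clearly $1\le N_{\rm sp}\le N_{\rm mon}$ and $1\le\Phi\le2^n$.

**Note 1** Let $\gamma\ge2$ and $\rho=\gamma\max\{u^0,u^*\}$. Then $\mathcal N(\rho)$ contains every point of $F^0$ at which $v=\sqrt{xs/\omega(t)}<\gamma e$ for some $t\in[0,1]$. For a suitable $\gamma$, this covers any neighborhood defined by a bound on a norm of $v-e$ or on a kernel barrier function. A method that raises the small products much further needs a higher ceiling, and the lower bounds weaken accordingly. Infeasible methods are not covered.

**Note 2** Along a step from $(x,s)$ to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, the product equals

$$(1-\alpha^2)xs+\alpha^2x^+s^++\alpha(1-\alpha)(s\Delta x+x\Delta s),\qquad 0\le\alpha\le1.$$

In Ref. [7], $s\Delta x+x\Delta s=2\omega(t)(e-v)$, and the iterates are meant to be positive with $\|v-e\|\le1/4$. For such iterates the product is at most $(25/16+1/8)\max\{x^0s^0,\omega\}$. Hence the whole trajectory lies in $\mathcal N(\rho)$ with $\gamma=2$.

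Our algorithm keeps the targets and the direction of Ref. [7]. With $u=u(t)=\sqrt{\omega(t)}$, this direction solves

$$(\Delta x,\Delta s)\in\mathcal L-\mathcal L,\qquad s\Delta x+x\Delta s=2u\left(u-\sqrt{xs}\right). \tag{3}$$

Monotonicity makes this square system nonsingular on $F^0$. As in target-following methods [9], we measure proximity relative to the smallest target:

$$\delta(x,s;u)=\frac{\|\sqrt{xs}-u\|}{\min u}.$$

> **Algorithm 1**
>
> **Input:** $(x^0,s^0)\in F^0$ and $\varepsilon>0$. Set $(x,s):=(x^0,s^0)$ and $t:=1$.
>
> **while** $\|xs-\omega\|>\varepsilon$ **do**
>
> 1. Replace $t$ by the least $t'\in[0,t]$ with $\|u(t')-u(t)\|\le\frac1{10}\min u(t)$.
> 2. Solve (3) with $u=u(t)$, and set $(x,s):=(x+\Delta x,s+\Delta s)$.
>
> **end**

## 2 Analysis of Paths below a Ceiling

We use one standard fact. It is proved in Ref. [2] for spaces of the form $s=Mx+q$, and every monotone $\mathcal L$ takes that form after some $x_i$ are exchanged with $s_i$ [17].

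**Lemma 1** [2,17] If $\mathcal L$ is monotone and $F^0\neq\emptyset$, then $(x,s)\mapsto xs$ is a homeomorphism from $F^0$ onto $\mathbb R^n_{++}$.

The next two lemmas produce short paths.

**Lemma 2** Let $u,u'>0$ and $\alpha\in[0,1]$. The $i$th product at $(1-\alpha)z(u)+\alpha z(u')$ is at most

$$\max\{u_i,u_i'\}^2+\tfrac14\|u-u'\|^2 .$$

**Proof** Write $z(u)=(x,s)$ and $z(u')=(x',s')$, and put

$$f_i=x_is_i'+x_i's_i-2u_iu_i'=\left(\sqrt{x_is_i'}-\sqrt{x_i's_i}\right)^2\ge0.$$

The product equals $((1-\alpha)u_i+\alpha u_i')^2+\alpha(1-\alpha)f_i$. Moreover,

$$\sum_if_i=\|u-u'\|^2-(x-x')^T(s-s')\le\|u-u'\|^2 .$$

Since $\alpha(1-\alpha)\le1/4$, the bound follows. □

**Note 3** Suppose $(x,s)\in F^0$ and $\|xs-\omega\|\le\frac12\min\omega$. Then $\|\sqrt{xs}-u^*\|\le\frac12\min u^*\le\rho_1/4$. By Lemma 2, the segment from $(x,s)$ to $z(u^*)$ lies in $\mathcal N(\rho)$. Stopping at accuracy $\varepsilon\le\frac12\min\omega$ therefore saves at most one step.

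On $\mathcal N(\rho)$, monotonicity gives $x^Ts^0+s^Tx^0\le\|\rho\|^2+\|u^0\|^2$. So all coordinates on $\mathcal N(\rho)$ are bounded by some number $B$. Fix $\sigma>0$ such that

$$\sigma\le\min u^0,\qquad\sigma\le\min u^*,\qquad\sigma B<\rho_1^2 .$$

**Lemma 3** Let $0\le k<n$ and $0<u,u'\le\rho/2$. Suppose that $u_i=u_i'=\sigma$ for $i\le k$ and that $\|u-u'\|\le\rho_{k+1}$. Then $z(u)$ and $z(u')$ are joined in $\mathcal N(\rho)$ by at most $2^k$ segments.

**Proof** The curve $z_\lambda=z((1-\lambda)u+\lambda u')$, $0\le\lambda\le1$, is continuous and lies in $\mathcal N(\rho)$. For $J\subseteq\{1,\dots,k\}$, let $T_J$ be the set of $\lambda$ at which $x_i\le s_i$ for $i\in J$ and $s_i\le x_i$ for the other $i\le k$. These $2^k$ closed sets cover $[0,1]$.

Let $\lambda,\lambda'\in T_J$, and consider the segment from $z_\lambda$ to $z_{\lambda'}$. For $i\le k$, one of $x_i,s_i$ is at most $\sigma$ at both ends, and the other is at most $B$. So the $i$th product stays below $\rho_1^2$. For $i>k$, Lemma 2 bounds the product by $\rho_i^2/4+\rho_{k+1}^2/4<\rho_i^2$. Hence the segment lies in $\mathcal N(\rho)$.

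Start from $\lambda_0=0$. If $\lambda_r<1$, some $T_J$ contains a sequence that decreases strictly to $\lambda_r$, and so it contains $\lambda_r$. Put $\lambda_{r+1}=\max T_J>\lambda_r$. No $J$ can be used twice, so the value $1$ is reached within $2^k$ steps. □

We turn to the lower bounds. Given $k\ge1$ and $\eta_1,\dots,\eta_k>0$, define

$$r_0=0,\qquad h_j=r_{j-1}+\eta_j,\qquad r_j=r_{j-1}+h_j .$$

Then

$$r_k=\sum_{j=1}^k2^{k-j}\eta_j. \tag{4}$$

**Lemma 4** Let $p_0,\dots,p_k$ be affine functions on $\mathcal L$ with the following properties, the first two for $1\le j\le k$:

(a) $p_{j-1}+h_j>|p_j|$ on $\mathcal N(\rho)$;

(b) $p_{j-1}+h_j<\eta_j$ at every point of $\mathcal N(\rho)$ where $p_j=0$;

(c) $p_k\le-r_k$ at $z(u^0)$, and $p_k\ge r_k$ at $z(u^*)$.

Then $N(\mathcal L)\ge2^k$.

**Proof** Take a path in $\mathcal N(\rho)$ from $z(u^0)$ to $z(u^*)$. We claim that there are $2^{k-j}+1$ successive times at which $p_j$ is alternately at least $r_j$ and at most $-r_j$, in one of the two orders. For $j=k$ this is (c).

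Suppose the claim holds for some $j\ge1$. At each of the given times, (a) yields

$$p_{j-1}>r_j-h_j=r_{j-1}.$$

Since $r_j>0$, the function $p_j$ vanishes strictly between any two consecutive times. At such a zero, (b) yields

$$p_{j-1}<\eta_j-h_j=-r_{j-1}.$$

This proves the claim for $j-1$, with strict inequalities.

Thus $p_0$ takes strictly alternating signs at $2^k+1$ times. Consider its first zero in each of the $2^k$ intervals between them. The path arrives at this zero along a segment on which $p_0$ is not identically zero. Such a segment contains at most one zero of $p_0$, so there are at least $2^k$ segments. □

The same proof shows that a path made of polynomial arcs of degree at most $D$ needs at least $2^k/D$ arcs.

The next two lemmas realize these conditions for prescribed weights. In both, $I$ is a set of the form $\{\ell+1,\dots,n\}$ with $H_\ell>0$, and

$$H=H_\ell,\qquad\bar u=\tfrac12(u_I^0+u_I^*),\qquad g=(u_I^*-u_I^0)/H .$$

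Thus $\|g\|=1$, $u_I^0=\bar u-\frac H2g$ and $u_I^*=\bar u+\frac H2g$.

**Lemma 5** Let $1\le k<n$ and $\eta_j=\rho_j$. If $H_k\ge2r_k$, then $N_{\rm mon}\ge2^k$.

**Proof** Take $\ell=k$. Use free parameters $p_0,\dots,p_{k-1}\in\mathbb R$ and $\xi\in\mathbb R^I$, and put $p_k=g^T\xi$. Let $\mathcal L$ consist of the points

$$x_j=p_{j-1}+h_j+p_j,\qquad s_j=p_{j-1}+h_j-p_j\quad(1\le j\le k),\qquad x_I=s_I=\bar u+\xi .$$

The parametrization is injective. Hence $\dim\mathcal L=n$, and each $p_j$ is affine on $\mathcal L$. The difference of two points satisfies

$$\Delta x^T\Delta s=\sum_{j=1}^k\left[(\Delta p_{j-1})^2-(\Delta p_j)^2\right]+\|\Delta\xi\|^2=(\Delta p_0)^2+\|\Delta\xi\|^2-(g^T\Delta\xi)^2\ge0 .$$

So $\mathcal L$ is monotone. Setting all parameters to zero gives a point of $F^0$.

Condition (a) says that $x_j,s_j>0$. If $p_j=0$ at a point of $\mathcal N(\rho)$, then $(p_{j-1}+h_j)^2=x_js_j<\eta_j^2$, which gives (b). At $z(u)$ we have $x_I=s_I=u_I$. Therefore $p_k=-H/2$ at $z(u^0)$ and $p_k=H/2$ at $z(u^*)$, which gives (c). Lemma 4 applies. □

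For the special wLCP we spend two coordinates on each fold.

**Lemma 6** Let $k\ge1$, $2k<n$ and $\eta_j=\sqrt{\rho_{2j-1}^2+\rho_{2j}^2}$. If $H_{2k}\ge2r_k$, then $N_{\rm sp}\ge2^k$.

**Proof** Take $\ell=2k$. Parametrize $s$ by $p_0,\dots,p_k$:

$$s_{2j-1}=p_{j-1}+h_j-p_j,\qquad s_{2j}=p_{j-1}+h_j+p_j,\qquad s_I=\bar u+p_kg .$$

Parametrize $x$ by $q_1,\dots,q_{k-1}$ and $\xi\in\mathbb R^I$, with $q_0=0$ and $q_k=g^T\xi$:

$$x_{2j-1}=\tfrac12(q_{j-1}+h_j+q_j),\qquad x_{2j}=\tfrac12(q_{j-1}+h_j-q_j),\qquad x_I=\bar u+\xi .$$

Both parametrizations are injective, so the two affine spaces have dimensions $k+1$ and $n-k-1$. Their directions satisfy

$$\Delta x^T\Delta s=\sum_{j=1}^k(\Delta p_{j-1}\Delta q_{j-1}-\Delta p_j\Delta q_j)+\Delta p_k\Delta q_k=\Delta p_0\Delta q_0=0 .$$

Their product $\mathcal L$ therefore defines a special wLCP. Zero parameters give a point of $F^0$.

Condition (a) follows from $s>0$. From $x>0$ we get $|q_j|<q_{j-1}+h_j$, and induction gives

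$$|q_j|<r_j,\qquad q_{j-1}+h_j\ge\eta_j\qquad(1\le j\le k). \tag{5}$$

If $p_j=0$ at a point of $\mathcal N(\rho)$, then

$$(p_{j-1}+h_j)(q_{j-1}+h_j)=x_{2j-1}s_{2j-1}+x_{2j}s_{2j}<\eta_j^2 .$$

Together with (5), this proves (b).

At $z(u^*)$, the equation $x_is_i=(u_i^*)^2$ implies $(x_i-u_i^*)(s_i-u_i^*)\le0$. Summing over $i\in I$ gives

$$(q_k-H/2)(p_k-H/2)\le0 .$$

By (5), $q_k<r_k\le H/2$, and hence $p_k\ge H/2\ge r_k$. At $z(u^0)$ the same argument gives $(q_k+H/2)(p_k+H/2)\le0$ with $q_k>-H/2$, so $p_k\le-r_k$. This proves (c), and Lemma 4 applies. □

The following estimate connects these constructions with $\Phi$.

**Lemma 7** Let $1\le\ell\le n$ and $M_\ell=\max_{j\le\ell}2^{-j}\rho_j$. Then $H_\ell\ge2M_\ell(\Phi-2^\ell)$.

**Proof** Let $j$ attain the maximum. For $i\le\ell$ we have $|u_i^*-u_i^0|\le\rho_i/2\le2^{i-1}M_\ell$. Hence $H_{j-1}\le H_\ell+2^\ell M_\ell$. The term of (1) with index $j-1$ now gives

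$$\Phi\le2^{j-1}+\frac{H_{j-1}}{2M_\ell}\le2^\ell+\frac{H_\ell}{2M_\ell}.\qquad\square$$

The last lemma concerns one step of Algorithm 1.

**Lemma 8** Let $(x,s)\in F^0$ and $\delta=\delta(x,s;u)\le1/4$. The full step (3) stays in $F^0$, the products along it are at most $\frac{25}{16}u^2$, and $\delta(x^+,s^+;u)\le2\delta^2$.

**Proof** Put $\nu=\sqrt{xs}$ and $\mu=\min u$, so that $\frac34u\le\nu\le\frac54u$. The vectors $p=\sqrt{s/x}\,\Delta x$ and $q=\sqrt{x/s}\,\Delta s$ satisfy $p^Tq\ge0$ and

$$\|p+q\|=\|2(u/\nu)(u-\nu)\|\le\tfrac83\delta\mu .$$

Whenever $p^Tq\ge0$, one has $\|pq\|\le\frac{\sqrt2}4\|p+q\|^2$ [3, Lemma 5.3]. Thus $\|\Delta x\Delta s\|\le2.6\,\delta^2\mu^2$.

By (3), the product at step length $\alpha\in[0,1]$ is

$$(1-\alpha)\nu^2+\alpha(u^2+E_\alpha),\qquad E_\alpha=(u-\nu)^2+\alpha\Delta x\Delta s .$$

Here $\|E_\alpha\|\le3.6\,\delta^2\mu^2\le0.225\mu^2$. The product therefore stays between $\frac9{16}u^2$ and $\frac{25}{16}u^2$, and by continuity both factors remain positive.

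Finally, $x^+s^+=u^2+E_1$ gives $\sqrt{x^+s^+}\ge0.8u$. Hence

$$\|\sqrt{x^+s^+}-u\|\le\frac{\|E_1\|}{1.8\mu}\le2\delta^2\mu.\qquad\square$$

## 3 Iteration Complexity Bounds

We can now bound the worst case for each choice of weights.

**Theorem 1** Let $u^0\ne u^*$ be positive vectors, let $\rho$ be a ceiling, and define $\Phi$ by (1). Suppose that the entries of $\rho$ are covered by $d$ intervals of the form $[r,2r]$. Then

$$\frac{\Phi}{\min\{2\log_2\Phi+4,\ 6d+2\}}\le N_{\rm mon}\le3\Phi, \tag{6}$$

$$\frac{\sqrt\Phi}4\le N_{\rm sp}\le3\Phi. \tag{7}$$

If in addition $\rho_j\le2\rho_1$ for all $j\le\min\{n,2\log_2\Phi\}$, then $N_{\rm sp}\ge\Phi/14$.

**Proof** *Upper bounds.* Fix a monotone $\mathcal L$ and $0\le k\le n$. We move $u$ from $u^0$ to $u^*$ in three stages, keeping $u\le\rho/2$.

First, for $j=1,\dots,k$ in this order, lower $u_j$ to $\sigma$. The change is at most $\rho_j$, so Lemma 3 with index $j-1$ realizes it with $2^{j-1}$ segments. This stage costs at most $2^k-1$ segments.

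Second, if $k<n$, move the remaining coordinates linearly to their target values in $\lceil H_k/\rho_{k+1}\rceil$ equal parts. By Lemma 3, each part costs at most $2^k$ segments.

Third, for $j=k,\dots,1$, raise $u_j$ to $u_j^*$. This again costs at most $2^k-1$ segments.

The total is at most three times the $k$th term of (1). Minimizing over $k$ gives both upper bounds.

*Lower bound in (6).* Put $\beta_k=\min\{k,3d\}$. We claim that

$$\sum_{j\le k}2^{-j}\rho_j\le\beta_kM_k\qquad(1\le k\le n). \tag{8}$$

The bound $kM_k$ is immediate. For the other bound, split the indices $j\le k$ into at most $d$ groups, each with its entries $\rho_j$ in one covering interval. A group with least index $i$ contributes at most

$$2^{-i}\rho_i+2\rho_i\sum_{j>i}2^{-j}\le3M_k .$$

This proves (8).

Suppose that $k\ge1$ and $\Phi\ge(\beta_k+1)2^k$. Then $k<n$, because $\Phi\le2^n$. With $\eta_j=\rho_j$, Lemma 7, (8) and (4) give

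$$H_k\ge2\beta_k2^kM_k\ge2r_k .$$

Lemma 5 yields $N_{\rm mon}\ge2^k$.

Now take the least $k\ge0$ with $\Phi<(\beta_{k+1}+1)2^{k+1}$. Then $N_{\rm mon}\ge2^k$ and $k\le\log_2\Phi$, both trivially so if $k=0$. Hence $N_{\rm mon}>\Phi/(2\beta_{k+1}+2)$, which gives (6).

*Lower bound in (7).* Suppose that $k\ge1$ and $\Phi\ge4^{k+1}$, so that $2k<n$. The numbers in Lemma 6 satisfy $\eta_j\le\sqrt2\cdot4^jM_{2k}$, and (4) gives $r_k\le3\cdot4^kM_{2k}$. By Lemma 7,

$$H_{2k}\ge6\cdot4^kM_{2k}\ge2r_k .$$

Thus $N_{\rm sp}\ge2^k$. The largest such $k$ has $2^k>\sqrt\Phi/4$. If there is no such $k$, then $\Phi<16$ and the bound is trivial.

*The last assertion.* Suppose that $k\ge1$ and $\Phi\ge7\cdot2^k$, and put $\ell=\min\{2k,n\}$. For $j\le\ell$, the hypothesis gives $\rho_j\le2\rho_1$ and hence $|u_j^*-u_j^0|\le\rho_1$. Since $\Phi\le1+H_0/\rho_1$, we obtain

$$H_\ell\ge H_0-\sqrt{2k}\,\rho_1\ge(\Phi-1-2^k)\rho_1\ge(6\cdot2^k-1)\rho_1 .$$

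In particular $H_\ell>0$, so $\ell=2k<n$. Also $\eta_j\le3\rho_1$, so $2r_k\le6(2^k-1)\rho_1\le H_{2k}$. Lemma 6 gives $N_{\rm sp}\ge2^k$. The largest such $k$ has $2^k>\Phi/14$, and the bound is trivial if no such $k$ exists. □

By (7), a family of weights and ceilings admits paths with polynomially many segments for all special wLCPs exactly when $\Phi$ is polynomially bounded.

We next express the bounds through the parameter $K$ of Ref. [7]. Put

$$\zeta=\sqrt{1+K}-1,\qquad\Sigma=\frac{(x^0)^Ts^0}{\min(x^0s^0)}\ge n .$$

The start is centered exactly when $\Sigma=n$.

**Theorem 2** Let $K>0$, $\Sigma\ge n$ and $\gamma\ge2$, and use the ceiling $\rho=\gamma\max\{u^0,u^*\}$. Every monotone wLCP and starting point with parameters $K,\Sigma$ satisfy

$$N(\mathcal L)\le3\left(1+\frac{\zeta\sqrt\Sigma}{\gamma}\right).$$

Some special wLCP and starting point with these parameters, and with $\min\omega=1$, satisfy

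$$N(\mathcal L)\ge\frac12\min\left\{1+\frac{\zeta\sqrt\Sigma}{4\gamma},\ 2^{n/4}\right\}. \tag{9}$$

**Proof** We have $|u_i^*-u_i^0|\le\zeta u_i^0$ and $\rho_1\ge\gamma\min u^0$. Hence $\Phi\le1+H_0/\rho_1\le1+\zeta\sqrt\Sigma/\gamma$, and Theorem 1 gives the upper bound.

Let $k$ be the largest integer such that $2^k$ does not exceed the minimum in (9). If $k=0$, any instance with the stated parameters will do. Otherwise $2k\le n/2\le\Sigma/2$, and we choose

$$u_i^0=u_i^*=1\quad(i\le2k),\qquad u_i^0=\sqrt{\frac{\Sigma-2k}{n-2k}},\quad u_i^*=\sqrt{1+K}\,u_i^0\quad(i>2k).$$

These vectors have parameters $K$ and $\Sigma$. In Lemma 6, $\eta_j=\sqrt2\gamma$, and

$$2r_k=2\sqrt2\gamma(2^k-1)\le\zeta\sqrt{\Sigma/2}\le\zeta\sqrt{\Sigma-2k}=H_{2k}.$$

So some special wLCP has $N(\mathcal L)\ge2^k$, which proves (9). □

For fixed $\gamma$ and $\zeta\sqrt\Sigma\le2^{n/4}$, the worst case thus has order $1+\zeta\sqrt\Sigma$. A target-following analysis in the manner of Ref. [9] shows that Algorithm 1 attains this order, apart from a final phase of quadratic convergence.

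**Theorem 3** Let $0<\varepsilon\le\frac12\max\omega$. On a monotone wLCP with $\omega>0$ and a strictly feasible start, Algorithm 1 stays in $\mathcal N(2\max\{u^0,u^*\})$. It stops after at most

$$22\,\zeta\sqrt\Sigma+1+\left\lceil\log_2\log_2\frac{\max\omega}\varepsilon\right\rceil$$

iterations.

**Proof** Initially $\delta=0$. If $\delta\le1/8$ before $t$ is updated, then afterwards

$$\delta\le\frac{1/8+1/10}{9/10}=\frac14 .$$

By Lemma 8, the step restores $\delta\le1/8$ and stays in the stated region.

Consider the length

$$L=\int_0^1\frac{\|u'(t)\|}{\min u(t)}\,dt .$$

An update from $t$ to $t'>0$ moves $u$ by exactly $\frac1{10}\min u(t)$. Each coordinate of $u$ is monotone, so $\min u\le\frac{11}{10}\min u(t)$ on $[t',t]$. Such an update contributes at least $1/11$ to $L$. Hence there are at most $11L$ of them.

Let $\lambda_i=\omega_i/(u_i^0)^2\in[(1+K)^{-1},1+K]$. Then

$$u_i'(t)^2=\frac{(u_i^0)^2}4\cdot\frac{(\lambda_i-1)^2}{t+(1-t)\lambda_i}.$$

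The last fraction is convex in $\lambda_i$, and it is at most $K^2/(1+K(1-t))$ at both ends of the interval. Also $\min u(t)\ge\sqrt{(1+Kt)/(1+K)}\,\min u^0$. Therefore

$$L\le\frac{K\sqrt{\Sigma(1+K)}}2\int_0^1\frac{dt}{\sqrt{(1+Kt)(1+K(1-t))}}=\sqrt{\Sigma(1+K)}\,\arcsin\frac K{K+2}.$$

Put $w=\sqrt{1+K}$. Using $\arcsin y\le\pi y/2$ on $[0,1]$ and $(w^2+w)/(w^2+1)\le5/4$, we get

$$L\le\frac\pi2\cdot\frac{w^2+w}{w^2+1}\,\zeta\sqrt\Sigma\le2\zeta\sqrt\Sigma .$$

After the first iteration with $t=0$, we have $2\delta\le1/4$. After $j$ more iterations, Lemma 8 gives $2\delta\le4^{-2^j}$, and then

$$\|xs-\omega\|\le\tfrac{17}8\,\delta\max\omega\le2^{-2^j}\max\omega .$$

The stated bound follows. □

## 4 Examples

**Example 1** The algorithm of Ref. [7] can leave the feasible region when $n=2$ and $K=1$. Take $R=125$ and

$$A=(1,\ 1),\quad b=1+R,\quad c=x^0=s^0=(1,R)^T,\quad y^0=0,\quad\omega=(1,2R^2)^T .$$

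At $t=1$ the search direction is zero. Formula (17) of Ref. [7] then gives

$$\theta=\frac{3/4-4\sqrt2/9}{5/4+4\sqrt2/9+4\sqrt2}=0.0161\ldots$$

The next target is $(1,(1+\theta)R^2)^T$, for which $\|v-e\|<0.01$. The direction is

$$\Delta x=(-\tau,\tau)^T,\qquad\Delta s=(\tau,\tau)^T,\qquad\tau=R\left(1+\theta-\sqrt{1+\theta}\right)>\frac{R\theta}2>1 .$$

Hence $x_1^+<0<s_1^+$, and the next vector $v$ is not real. Lemma 3 and Theorem 1 of Ref. [7] therefore fail as stated. Their proofs use $d_x^Td_s=0$ for the scaled directions, whereas the Newton system gives only $\sum_i\omega_i(t)(d_x)_i(d_s)_i=0$.

No other direction or step rule restores that bound below a ceiling with fixed $\gamma$. Apply Theorem 2 with $K=1$ and $\Sigma=16\gamma^22^{n/2}/\zeta^2$, and let $\varepsilon=1/2$. The bound of Ref. [7] is then $O(n^{3/2})$, while (9) and Note 3 require at least $2^{n/4-1}-1$ steps. For large $n$, the same argument works with any fixed $K>0$, however small.

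**Example 2** Let $0<K\le1$, $0<a\le1$ and $1\le k\le n/2$. Let the first $k$ entries of $u^0$ equal $a$ and the others equal $1$. Take $u^*=\sqrt{1+K}\,u^0$ and $\rho=2u^*$.

Put $\chi=\zeta/(2\sqrt{1+K})$, which has order $K$. For $j<k$, the $j$th term of (1) has order $2^j(1+K\sqrt n/a)$. For $j\ge k$ it equals $2^j(1+\chi\sqrt{n-j})$, which increases with $j$. Theorem 1 with $d=2$ gives

$$N_{\rm mon}=\Theta\left(\min\left\{1+\frac{K\sqrt n}a,\ 2^k\left(1+K\sqrt n\right)\right\}\right),$$

with absolute constants. As $a$ decreases, the number of steps grows like $1/a$ and then stops growing. From that point on, each small weight costs a factor of two, whatever its size.

Table 1 collects the consequences of Theorem 2 and Example 2. Its first three rows take the worst case over all weights with the given parameters.

**Table 1 Worst-case number of segments for $\rho=2\max\{u^0,u^*\}$, up to absolute constants**

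| Class | Start and weights | Number of segments |
|---|---|---|
| Special | centered, $K\le1$ | $1+K\sqrt n$ |
| Special | centered, $1\le K\le2^{n/2}/n$ | $\sqrt{Kn}$ |
| Special | $K\le1$, $K\sqrt\Sigma\le2^{n/4}$ | $1+K\sqrt\Sigma$ |
| Monotone | Example 2, $a$ sufficiently small | $2^k(1+K\sqrt n)$ |

## 5 Conclusion

For feasible paths below a ceiling, $\Phi$ determines the worst-case number of straight steps for the monotone wLCP up to a logarithmic factor, for every positive weight vector. Under the restrictions of Table 1, the factor $1+K\sqrt n$ of Ref. [7] has the right order for a centered start with $K\le1$, and it improves to $\sqrt{Kn}$ for larger $K$. For general starts, the number of steps can be exponential in $n$ for every $K>0$.

Two gaps remain. We do not know whether the logarithm in (6) is necessary for ceilings with many scales. For the special wLCP, our construction gains a factor $\sqrt2$ for each very small weight, while our upper bound pays a factor $2$.
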